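# The Computational Cost of Complete Causal Discovery from a Collection of Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When some conditional independence (CI) tests are unreliable, one can fix a collection $\mathcal C$ of trusted conditioning sets, containing the empty set, and test every pair of variables given each of them. Lee, Ribeiro and Kocaoglu proposed the $\mathcal C$-PC algorithm for this setting. We ask what it costs to learn *all* invariant arrowheads and tails of the resulting equivalence class, assuming error-free tests and no latent variables. We show that the task is NP-hard with only two conditioning sets. It is also NP-hard when one set is added to all sets of size at most $k$, for every fixed $k$. For $n$ variables and $m$ conditioning sets, we give a sound and complete algorithm that runs in time $2^{O(n\min(m,n))}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor when $2\le m\le n^{1-\epsilon}$ or $m\ge n^{1+\epsilon}$, for fixed $\epsilon>0$ and regularly growing $m=m(n)$. Between these ranges it is optimal up to a factor $O(\log^2 n)$.

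## 1 INTRODUCTION

Constraint-based causal discovery infers features of a directed acyclic graph (DAG) from CI relations (Spirtes et al., 2001). In practice only some conditioning sets give reliable tests. Lee et al. (2025) therefore let the user choose any collection $\mathcal C$ of conditioning sets with $\emptyset\in\mathcal C$. Every pair of variables is tested given every member of $\mathcal C$, and such a set of tests is called *conditionally closed*. Their $\mathcal C$-PC algorithm then applies a fixed list of orientation rules.

Two improvements suggest themselves. One is to add rules until the algorithm is complete, so that it finds every arrowhead and tail that the tests determine. The other is to use conditional closure to avoid the exhaustive search that arbitrary CI constraints seem to require. We show that, in the worst case, the room for both is governed by the number of conditioning sets.

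**Related work.** Whether some DAG agrees with the tests can be decided in polynomial time for marginal tests (Pearl and Wermuth, 1994; Textor et al., 2015), and for all tests of order at most a fixed $k$ (Wienöbst and Liśkiewicz, 2020). Kocaoglu (2023) introduced closure graphs and the $k$-PC algorithm for the latter case. Solver-based methods accept general constraints (Hyttinen et al., 2013), including those given by a collection of conditioning sets (Kook and Mogensen, 2026).

The closest hardness result is due to Verma and Pearl (1993), who proved that recognizing moral graphs is NP-complete. In the present terms, their input uses the $\binom n2$ sets that omit exactly two variables, and it has no marginal tests. Other hardness results concern finding a sparse model (Chickering et al., 2004), or combine background knowledge with latent variables (arXiv:2612.24476). We know of no earlier hardness result for our problem with a bounded number of sets, and no tight bound in terms of their number.

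Our algorithm combines dynamic programming over sinks (Silander and Myllymäki, 2006) with the rank-based method of Bodlaender et al. (2015). Our lower bounds use the routing networks of Beneš (1965). Routing a formula through a fixed structure (Marx, 2010) and packing its variables into few groups (Cygan et al., 2017; Agrawal et al., 2017) are established ways to prove bounds of this kind.

**Our results.** Let $n$ be the number of variables and $m=|\mathcal C|$. Tests are error-free and there are no latent variables.

1. Finding the invariant arrowheads, the invariant tails, or a single DAG that agrees with the tests is NP-hard for $m=2$. The same holds when one set is added to the collection used by $k$-PC (Theorem 3.2 and Corollary 3.3).
2. All three tasks can be solved in time $2^{O(n\min(m,n))}$ (Theorem 3.8).
3. Under the Exponential Time Hypothesis and a mild growth condition on $m(n)$, the optimal exponent is $\Theta(mn)$ for $2\le m\le n^{1-\epsilon}$ and $\Theta(n^2)$ for $m\ge n^{1+\epsilon}$. A gap of $O(\log^2 n)$ remains in between (Theorem 3.9).

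In particular, with $n^{1+\epsilon}$ sets, enumerating all DAGs is optimal up to the constant in the exponent, under the same hypothesis.

## 2 BACKGROUND

All DAGs have vertex set $V$, with $|V|=n$. Every vertex is its own ancestor, and $An_D(C)$ is the set of ancestors of members of $C$ in $D$. Every collection $\mathcal C$ contains $\emptyset$ and is listed explicitly. Algorithms are deterministic and logarithms have base 2.

**Definition 2.1** (d-connection). Distinct vertices $x,y\notin C$ are *d-connected* given $C$ if some walk between them has all its colliders in $C$ and all its non-colliders outside $C$. Otherwise $C$ *d-separates* them.

Walks may repeat vertices. This is equivalent to the usual definition by paths, and it can be checked in polynomial time (Shachter, 1998). As in Lee et al. (2025), a pair is tested given $C$ only if both vertices lie outside $C$.

**Definition 2.2** (Tables). The *table* $T_C(D)$ is the undirected graph on $V\setminus C$ whose edges are the pairs d-connected given $C$ in $D$. A DAG $D$ *realizes* a list $T=(T_C)_{C\in\mathcal C}$ if $T_C(D)=T_C$ for all $C\in\mathcal C$. Two DAGs are *$\mathcal C$-Markov equivalent*, written $D\sim_{\mathcal C}D'$, if they realize the same list.

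**Definition 2.3** ($\mathcal C$-closure; Lee et al., 2025). A pair is *covered* if no member of $\mathcal C$ d-separates it. The *$\mathcal C$-closure* of $D$ has one edge for each covered pair $x,y$. The mark at $x$ is a tail if $x\in An_D(y)$, and an arrowhead otherwise.

**Assumption 2.4** (Exponential Time Hypothesis, ETH). There is $s>0$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{sM})$.

This is equivalent to the version that counts variables (Impagliazzo et al., 2001). Only Theorem 3.9 assumes it.

## 3 THE COST OF LEARNING A $\mathcal C$-MARKOV EQUIVALENCE CLASS

A small example shows where the difficulty comes from. Take the edges $a^\circ\to a$ and $b^\circ\to b$, and make $a^\circ,b^\circ$ parents of both $y_1$ and $y_2$. Adding edges from $\{a,b\}$ to $\{y_1,y_2\}$ changes no marginal test. Now condition on $\{a^\circ,b^\circ,y_1,y_2\}$. If $a$ and $b$ are dependent, then *some* $y_i$ is a child of both, but the test does not say which. If they are independent, then *no* $y_i$ is a child of both. A table can thus express both disjunctions and exclusions among edges.

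**Definition 3.1** (Invariant marks). A mark in the $\mathcal C$-closure of $D$ is *invariant* if it is the same for every $D'\sim_{\mathcal C}D$. The *$\mathcal C$-essential graph* records, for each covered pair, which of $\to$, $\leftarrow$, $\leftrightarrow$ occur in the $\mathcal C$-closures of these DAGs.

**Remark on Definition 3.1.** Lee et al. (2025) instead range over closure graphs that are Markov equivalent to the closure of $D$. The definitions agree whenever their Theorem 3.6 holds. That theorem equates $\mathcal C$-Markov equivalence with Markov equivalence of closures, and it fails for some collections.

For example, let $D$ be $a\to x\leftarrow z\to y$, let $D'$ have the extra edge $y\to x$, and let $\mathcal C=\{\emptyset,\{x,z\}\}$. The closure of $D$ adds $x\leftrightarrow y$, and $D'$ is its own closure. In both closures, the only nonadjacent pairs are $a,y$ and $a,z$, and these are separated exactly by the sets that omit $x$. So the closures are Markov equivalent. Yet $\{x,z\}$ separates $a,y$ in $D$ and not in $D'$. We therefore work with the equivalence class itself, which is what the tests determine.

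We consider three decision problems.

- **Realize:** given $\mathcal C$ and $T$, does some DAG realize $T$?
- **Arrowhead:** given $\mathcal C$, a DAG $D$ and a covered pair $x,y$, is the mark at $x$ an invariant arrowhead?
- **Tail:** given the same input, is that mark an invariant tail?

The last two problems supply a member of the class, so their difficulty cannot be blamed on inconsistent tests. Appendix A collects known tools, and Appendix B contains all proofs.

### 3.1 THE EFFECT OF ONE ADDITIONAL CONDITIONING SET

**Theorem 3.2.** *Fix $k\ge0$. On collections of the form $\{S\subseteq V:|S|\le k\}\cup\{C\}$, Realize is NP-complete, and Arrowhead and Tail are coNP-complete. In particular, this holds for $\mathcal C=\{\emptyset,C\}$.*

Without the set $C$, Realize is polynomial (Wienöbst and Liśkiewicz, 2020).

**Corollary 3.3.** *Suppose an algorithm receives the tables of an unknown DAG for a collection of this form. Unless P = NP, it cannot always output any one of the following in polynomial time: the set of invariant arrowheads, the set of invariant tails, or a member of the equivalence class.*

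### 3.2 A SOUND AND COMPLETE ALGORITHM

We show that realizing a table amounts to a local condition on each parent set together with one connectivity condition.

**Definition 3.4** (Roots and blocks). Let $D^C$ be $D$ with all edges out of $C$ deleted. A *root* is a vertex outside $C$ with no parent outside $C$. For $v\in V$, let $\rho(v)$ be the set of roots that are ancestors of $v$ in $D^C$. Two roots are *linked* if both lie in $\rho(z)$ for some $z\in C$. The *blocks* are the classes of the equivalence relation on roots generated by linking.

Note that $\rho(v)\neq\emptyset$ for every $v\notin C$.

**Lemma 3.5.** *Distinct $x,y\notin C$ are d-connected given $C$ if and only if some block meets both $\rho(x)$ and $\rho(y)$.*

The next definition uses the simplexes that Pearl and Wermuth (1994) and Textor et al. (2015) used for marginal tests.

**Definition 3.6** (Valid parent sets). Let $Q_1,\dots,Q_t$ be the distinct closed neighbourhoods in $T_C$ that are cliques. The table is *admissible* if every vertex and every edge lies in some $Q_i$. For each $i$, fix an *anchor* $a_i$ whose closed neighbourhood is $Q_i$. Put
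$$\sigma(v)=\{i:v\in Q_i\},\qquad \sigma(P)=\bigcup_{x\in P\setminus C}\sigma(x).$$
A pair $(y,P)$ with $P\subseteq V\setminus\{y\}$ is *valid for $C$* if one of the following holds:

1. $y\in C$ and $|\sigma(P)|\le1$;
2. $y\notin C$, $P\subseteq C$ and $|\sigma(y)|=1$;
3. $y\notin C$, $P\not\subseteq C$ and $\sigma(P)=\sigma(y)$.

**Intuition of Definition 3.6.** The indices $1,\dots,t$ name the blocks that a realizing DAG must have. An unconditioned vertex inherits its blocks from its parents. A conditioned vertex must not join two blocks.

Fix an order on $V$. For a vertex $y$ with parent set $P$ in $D$, define $J_C(y)$ as follows. If $y\in An_D(C)$, then $J_C(y)=(\{y\}\cup P)\setminus C$. Otherwise $J_C(y)$ consists of $y$ and the first vertex of $P\setminus C$, if there is one.

**Lemma 3.7.** *$T_C(D)=T_C$ if and only if $T_C$ is admissible, every pair $(y,Pa_D(y))$ is valid for $C$, and the hypergraph on $V\setminus C$ with hyperedges $\{a_1,\dots,a_t\}$ and $J_C(y)$, $y\in V$, is connected.*

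The empty hypergraph counts as connected. To track all $m$ connectivity conditions at once, let
$$\Omega=\{*\}\cup\{(C,v):C\in\mathcal C,\ v\notin C\}.$$
Let $\pi_0$ be the partition of $\Omega$ in which one part consists of $*$ and the anchors $(C,a_i)$ of all tables, and the other parts are singletons.

Algorithm 1 builds DAGs from the sinks upward. Each partial DAG carries a partition $\pi$ of $\Omega$ and a *state*. The state consists of the set $S$ of processed vertices and the sets $A_X$ of ancestors of $X$ found so far.

> **Algorithm 1**
>
> **input** Tables $T$ and two vertices $x_1,x_2$
>
> 1. If some table is not admissible, return the empty list.
> 2. In round 0, store the edgeless DAG with $S=\emptyset$, $\pi=\pi_0$, and $A_X=X$ for each $X\in\mathcal C\cup\{\{x_1\},\{x_2\}\}$.
> 3. **for** rounds $j=1,\dots,n$:
>    - Extend each DAG stored in round $j-1$ by each pair $(y,P)$ that has $y\notin S$, has $P\subseteq V\setminus(S\cup\{y\})$, and is valid for every $C\in\mathcal C$.
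>    - To extend, give $y$ the parents $P$. For each $C$, merge the parts of $\pi$ that meet $\{C\}\times J_C(y)$, reading $An_D(C)$ as $A_C$. Add $P$ to every $A_X$ that contains $y$, and add $y$ to $S$.
>    - For each resulting state, store only a representative subfamily of its partitions (Lemma A.2), with one DAG for each.
> 4. **return** the DAGs stored in round $n$ whose partition has one part.

**Theorem 3.8.** *For every collection of $m$ sets, one can decide Realize in time $2^{O(n\min(m,n))}$. If the tables are realizable, one can compute a realizing DAG and the $\mathcal C$-essential graph within the same bound.*

### 3.3 LOWER BOUNDS ON THE RUNNING TIME

**Theorem 3.9.** *Assume ETH. For every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $m(n)\ge2$ be an integer function, computable in time polynomial in $n$, with $m(n+1)\le2m(n)$. On instances with $n$ vertices and at most $m(n)$ sets, none of Realize, Arrowhead and Tail can be solved in time $O(2^{\delta f(n)})$, where:*

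- *(a) $f(n)=n\,m(n)$, if $m(n)\le n^{1-\epsilon}$ for all large $n$;*
- *(b) $f(n)=n^2$, if $m(n)\ge n^{1+\epsilon}$ for all large $n$;*
- *(c) $f(n)=n\min(m(n),n)/\log^2n$, with no further restriction.*

The constant $\delta$ does not depend on $m(\cdot)$. So even for a fixed number of sets, the base of the exponential must grow as $2^{\Omega(m)}$.

To prove (a), we must store a formula of size about $mn$ on $n$ vertices. We store it in edges, and each conditioning set checks many clauses at once. The following puzzle is the intermediate step.

**Definition 3.10** (Boards). A *board* has a set $Y$ of rows, a set $R$ of columns, each with a sign $+$ or $-$, and a set $E\subseteq R\times Y$ of *cells*. It may carry *covering rectangles* and *exclusion rectangles*, which are pairs $(U,W)$ with $U\subseteq R$ and $W\subseteq Y$. A *solution* is a set $F\subseteq E$ such that:

1. for every covering rectangle $(U,W)$ and every $r\in U$, the set $F$ meets $\{r\}\times W$;
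2. for every exclusion rectangle $(U,W)$ and every $y\in W$, the cells of $F$ in $U\times\{y\}$ lie in columns of one sign.

For a DAG $B$ whose vertices include $R\cup Y$, let $B+F$ be $B$ with the edges $r\to y$, $(r,y)\in F$, added.

**Lemma 3.11.** *From a board with $\ell$ rectangles one can construct, in polynomial time, a DAG $B$, a collection of at most $\ell+1$ sets, and tables $T$ such that:*

- *(i) $B$ has $2|R|+4|Y|+3$ vertices, including $R\cup Y$, and no edge from $R$ to $Y$.*
- *(ii) $B+F$ realizes $T$ for every solution $F$.*
- *(iii) If $D$ realizes $T$, its edges from $R$ to $Y$ form a solution, and every cell is a covered pair. Moreover, a column is an ancestor of a row in $D$ only if it is a parent of that row.*

Call a CNF formula *sparse* if each clause has one to three literals, all of the same sign, and each variable occurs in one to three clauses. Its *nodes* are its variables and clauses.

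**Lemma 3.12.** *Let $q\ge2$ and $h\ge1$ be integers, let $L=q^h$, and let $\varphi$ be a sparse formula with $N$ nodes. There is a board that has a solution exactly when $\varphi$ is satisfiable, with:*

- *(a) $O(hLZ)$ rows and columns and $O(L)$ rectangles, if $Z$ is a multiple of $q$ and $N\le L^2Z$;*
- *(b) $O(hL)$ rows and columns and $O(hLq^3)$ rectangles, if $N\le L^2$.*

*The implied constants are absolute. The board is computable in time polynomial in $L$ (and $Z$), and its full set of cells satisfies the covering condition.*

## 4 CONCLUSION

Unless P = NP, no polynomial-time extension of $\mathcal C$-PC is sound and complete for the $\mathcal C$-Markov equivalence class on all collections, even with two sets. Conditional closure still helps when the sets are few, since it permits an exponent of $O(mn)$ in place of $O(n^2)$. Under ETH, the exponent $n\min(m,n)$ is optimal in the ranges of Theorem 3.9(a) and (b).

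We have not closed the gap of $O(\log^2n)$ for $m=n^{1\pm o(1)}$. Our lower bounds are worst-case statements. They use large conditioning sets and collections that are not closed under taking subsets.

# Supplementary Material

## A KNOWN TOOLS

**Lemma A.1.** *Satisfiability of sparse formulas is NP-complete. Under ETH, there is $s'>0$ such that it cannot be decided in time $O(2^{s'N})$ on formulas with $N$ nodes.*

*Proof.* Start from a 3-CNF formula. For a variable $x$ with $d$ occurrences, introduce variables $x_i,\bar x_i$ and clauses $(x_i\vee\bar x_i)$ and $(\neg\bar x_i\vee\neg x_{i+1})$, with indices modulo $d$. If $x_i$ is false, these force $x_{i+1}$ to be false. So they hold exactly when all $x_i$ are equal and all $\bar x_i$ have the opposite value. Replace the $i$th occurrence of $x$ by the positive literal $x_i$ or $\bar x_i$, according to its sign. The result is sparse, equisatisfiable and of linear size. □

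Say that two partitions of $\Omega$ *connect* if their finest common coarsening has one part.

**Lemma A.2** (Bodlaender et al., 2015, Theorem 3.7, with zero weights). *Given a family $\mathcal A$ of partitions of $\Omega$, one can find in time $|\mathcal A|\,2^{O(|\Omega|)}$ a subfamily of size at most $2^{|\Omega|}$ that is representative. This means that every partition that connects with a member of $\mathcal A$ also connects with a member of the subfamily.*

The last tool is a form of Beneš routing. Write $[q]=\{0,\dots,q-1\}$.

**Lemma A.3.** *Let $Z$ be a multiple of $q$. Suppose tokens have sources and destinations in $[q]^H$, with at most $Z$ tokens per source and per destination. In polynomial time one can give each token a route $p_0,\dots,p_{2H}$ from its source to its destination such that, for each $i\ge1$:*

1. *$p_{i-1}$ and $p_i$ agree outside coordinate $d(i)=\min(i,2H+1-i)$;*
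2. *at most $Z/q$ tokens have the same pair $(p_{i-1},p_i)$, and hence at most $Z$ have the same $p_i$.*

*Proof.* We use induction on $H$, the case $H=0$ being trivial. The tokens form a bipartite multigraph between sources and destinations, of maximum degree at most $Z$. By König's theorem it has a proper edge colouring with $Z$ colours, which can be found in polynomial time. Split the colours into $q$ groups of size $Z/q$.

A token in group $j$ sets its first coordinate to $j$ in the first step, and to the destination's value in the last step. Both steps satisfy condition 2. In between, group $j$ is an instance on $\{j\}\times[q]^{H-1}$ with at most $q\cdot Z/q=Z$ tokens per source and per destination. □

## B PROOFS

### B.1 PROOF OF LEMMA 3.5

Cut a d-connecting walk at its colliders $z_1,\dots,z_j\in C$, and put $z_0=x$ and $z_{j+1}=y$. Each piece has the form
$$z_i\leftarrow\cdots\leftarrow s_i\to\cdots\to z_{i+1},$$
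where one side may be trivial and the tail of every edge is outside $C$. Hence $\emptyset\ne\rho(s_i)\subseteq\rho(z_i)\cap\rho(z_{i+1})$. Choose a root from each $\rho(s_i)$. Consecutive choices are linked, so they all lie in one block, and this block meets $\rho(x)$ and $\rho(y)$.

Conversely, such a block gives roots $s_0,\dots,s_j$ and vertices $z_1,\dots,z_j\in C$ with $s_i\in\rho(z_i)\cap\rho(z_{i+1})$. Concatenating the corresponding directed paths of $D^C$ gives a d-connecting walk. □

### B.2 PROOF OF THEOREM 3.2 AND COROLLARY 3.3

We first show how the marginal table restricts every realizing DAG. The containment argument follows Textor et al. (2015, Lemma 4.5).

Let $B$ be a DAG whose vertices include the rows and columns of a board. Write $\mathrm{src}(v)$ for the set of parentless ancestors of $v$ in $B$. Call $B$ a *frame* if:

- for a row $y$ and $v\ne y$, we have $\mathrm{src}(y)\not\subseteq\mathrm{src}(v)$;
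- for a column $r$ and $v\ne r$, we have $\mathrm{src}(r)\subseteq\mathrm{src}(v)$ only if $(r,v)$ is a cell.

**Lemma B.1.** *Let $B$ be a frame and let $T_\emptyset(D)=T_\emptyset(B)$.*

1. *Every edge $a\to b$ of $D$ satisfies $\mathrm{src}(a)\subseteq\mathrm{src}(b)$. So in $D$, rows have no children, and every edge out of a column is a cell.*
2. *Suppose a column $r\notin C$ has all its $D$-parents in $C$, and is d-connected given $C$ in $D$ to a vertex that is not a row. Then $r$ has a child in $Y\cap C$.*

*Proof.* Two vertices are equal or adjacent in the marginal table exactly when they have a common ancestor. Let $s\in\mathrm{src}(a)$. Then $s$ and $a$ have a common ancestor in $D$, and hence so do $s$ and $b$. Therefore $s$ and $b$ have a common ancestor in $B$, which must be $s$. This proves part 1.

For part 2, take a d-connecting walk from $r$. Its second vertex cannot be a parent of $r$, since that would be a non-collider in $C$. So it is a child of $r$, and hence a row. This row is not the endpoint and has no children. It is therefore a collider and lies in $C$. □

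*Proof of Theorem 3.2.* A realizing DAG certifies a positive answer to Realize. An equivalent DAG with the opposite mark certifies a negative answer to Arrowhead or Tail. This gives membership in NP and coNP. For hardness, let $\varphi$ be a sparse formula.

**The board.** The rows are the variables of $\varphi$ and two further rows $w,u$. The columns are the clauses with their signs, a positive column $z$, and columns $g^+,g^-$ of the indicated signs. The cells are:

- $(c,v)$ whenever the variable $v$ occurs in the clause $c$;
- $(c,w)$ for every negative clause $c$;
- $(z,w)$ and $(z,u)$;
- $(g^+,y)$ and $(g^-,y)$ for every row $y$.

**The tables.** Define $B$ as follows. For each column $r$, add $k+2$ new vertices, each a parent of $r$ and of every row $y$ with $(r,y)\in E$. For each row $y$, add a new vertex $y^\circ$ and the edge $y^\circ\to y$.

Then $B$ is a frame. Indeed, $\mathrm{src}(y)$ properly contains $\{y^\circ\}$, and $\mathrm{src}(r)$ consists of the $k+2\ge2$ vertices added for $r$.

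Let $C=V\setminus R$, so $|C|>k$. Put $T_S=T_S(B)$ for $|S|\le k$. Let $T_C$ consist of two disjoint cliques, one on the positive columns and one on the negative columns.

Call a map $\alpha:Y\to\{+,-\}$ *good* if every column $r\ne g^\pm$ has a cell $(r,y)$ with $\alpha(y)=\mathrm{sign}(r)$. Let $F_\alpha$ be the set of all cells $(r,y)$ with $\alpha(y)=\mathrm{sign}(r)$.

**If $\alpha$ is good, then $B+F_\alpha$ realizes $T$.** Let $|S|\le k$. Every row and column has more than $k$ parents in $B$. So in both $B$ and $B+F_\alpha$, the roots given $S$ are the added vertices outside $S$. Every new directed path from a root has the form $s\to r\to y$, and $s\to y$ is already an edge of $B$. All sets $\rho(v)$ are therefore unchanged, and Lemma 3.5 gives $T_S(B+F_\alpha)=T_S$.

Given $C$, the roots are the columns. A row $y$ links only columns of sign $\alpha(y)$, and $g^{\alpha(y)}$ is among them. Since $\alpha$ is good, the blocks are the two sign classes. So the table is $T_C$.

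**Every realizing DAG gives a good map.** Let $D$ realize $T$. By Lemma B.1(1), the parents of each column lie in $C$. Each column $r\ne g^\pm$ is d-connected to $g^{\mathrm{sign}(r)}$ given $C$, so it has a child, by Lemma B.1(2). No row has column parents of both signs, since these would be d-connected given $C$. Let $\alpha(y)$ be the sign of the column parents of $y$, chosen arbitrarily if there are none. Then $\alpha$ is good.

**The marks.** Read $+$ as true. A good map with $\alpha(w)=+$ satisfies $\varphi$. Conversely, a satisfying assignment extends to a good map with $\alpha(w)=+$ and $\alpha(u)=-$.

The map $\alpha_0$ that sends $w$ to $-$ and every other row to $+$ is always good. Our input DAG is $D_0=B+F_{\alpha_0}$. It contains $z\to u$ and does not contain $z\to w$.

Both pairs $z,w$ and $z,u$ are covered, since each has $k+2$ common parents and $w,u\in C$. By Lemma B.1(1), in every equivalent DAG, $z$ is an ancestor of a row only if it is a parent of that row.

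If $\varphi$ is satisfiable, some equivalent DAG contains $z\to w$ and not $z\to u$. So neither mark at $z$ is invariant.

If $\varphi$ is unsatisfiable, no equivalent DAG contains $z\to w$. Since $z$ must have a child, all of them contain $z\to u$. The mark at $z$ is then an invariant arrowhead for the pair $z,w$, and an invariant tail for the pair $z,u$.

**Realizability.** Omit the row $u$ from the construction. Now every good map has $\alpha(w)=+$, so $T$ is realizable exactly when $\varphi$ is satisfiable. □

For $k=0$, this reduction uses $O(N)$ vertices and two sets, where $N$ is the number of nodes of $\varphi$.

*Proof of Corollary 3.3.* Tables can be computed from a DAG in polynomial time. So the first two outputs would decide Arrowhead and Tail. An algorithm for the third would decide Realize: run it on arbitrary tables, stop it at its time bound, and check its output. □

### B.3 PROOF OF LEMMA 3.7

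**Step 1: If $T_C(D)=T_C$, then $T_C$ is admissible, all parent sets are valid, and there are $t$ blocks.**

For a block $\beta$, let $Q(\beta)=\{v\notin C:\rho(v)\cap\beta\ne\emptyset\}$. By Lemma 3.5, these sets are cliques that cover all vertices and edges. They are distinct, since the roots in $Q(\beta)$ are exactly those of $\beta$.

If $\rho(v)\subseteq\beta$, the closed neighbourhood of $v$ is $Q(\beta)$. If $\rho(v)$ meets two blocks, then $v$ has two nonadjacent roots as neighbours. Hence the sets $Q(\beta)$ are exactly $Q_1,\dots,Q_t$, and $\sigma(v)$ lists the blocks that meet $\rho(v)$.

Validity now follows from three facts. A root $y$ has $\rho(y)=\{y\}$. For any other $y$, the set $\rho(y)$ is the union of $\rho(x)$ over its parents $x\notin C$. For $y\in C$, this union lies in one block.

**Step 2: The converse holds.**

Assume admissibility and validity. Each root $s$ has $|\sigma(s)|=1$; call this element its *index*. Induction along a topological order gives
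$$\sigma(v)=\bigcup_{s\in\rho(v)}\sigma(s)\qquad(v\notin C).\tag{1}$$
By validity at the vertices of $C$, linked roots have the same index. So each block has one index. By (1) applied to the anchors, every index occurs.

If there are exactly $t$ blocks, then blocks and indices correspond bijectively. By Lemma 3.5 and (1), $x$ and $y$ are then d-connected exactly when $\sigma(x)\cap\sigma(y)\ne\emptyset$. By admissibility, this means that they are adjacent in $T_C$.

**Step 3: Counting blocks by components.**

Let $\mathcal H$ be the hypergraph on $V\setminus C$ with the hyperedges $J_C(y)$ only. We claim that the roots in each component of $\mathcal H$ form exactly one block.

Every non-root $v\notin C$ shares $J_C(v)$ with a parent outside $C$. So the component of any $v\notin C$ contains a root in $\rho(v)$.

Next let $z\in C$. Every vertex on a directed path to $z$ lies in $An_D(C)$. So each root in $\rho(z)$ is connected to $J_C(z)$ in $\mathcal H$. Each block therefore lies within one component.

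It remains to separate different blocks. Assign a block $b(v)$ to each $v\notin C$, in topological order:

- If $v\in An_D(C)$, then $\rho(v)\subseteq\rho(z)$ for some $z\in C$. Let $b(v)$ be the block that contains $\rho(v)$.
- If $v\notin An_D(C)$ is a root, let $b(v)$ be its block.
- Otherwise let $b(v)=b(x)$, where $x$ is the first parent of $v$ outside $C$.

The map $b$ is constant on each $J_C(y)$. This is immediate if $y\notin An_D(C)$. If $y\in An_D(C)$, then every $x\in J_C(y)$ lies in $An_D(C)$ and has $\rho(x)\subseteq\rho(y)$, and $\rho(y)$ lies in one block. Since $b$ sends each root to its own block, the claim follows.

Finally, $\sigma(a_i)=\{i\}$. Indeed, if $a_i\in Q_j$, then $a_j\in Q_i$, and the cliques $Q_i$ and $Q_j$ contain each other. So under admissibility and validity, (1) shows that the component of $a_i$ carries a block of index $i$. The anchors thus lie in $t$ different components. Adding the anchor hyperedge makes $\mathcal H$ connected exactly when there are $t$ blocks. With Steps 1 and 2, this proves the lemma. □

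### B.4 PROOF OF THEOREM 3.8

If $m>n$, enumerate all DAGs and compare their tables with $T$. There are at most $3^{\binom n2}$ DAGs and $m\le2^n$, so this takes time $2^{O(n^2)}$. If $m\le n$, run Algorithm 1 for every pair $x_1,x_2$.

First ignore the pruning by Lemma A.2. The algorithm then generates exactly the DAGs whose parent sets are all valid, each in its reverse topological orders.

When $y$ is processed, the vertices of $P$ have no parents yet. So the update keeps $A_X$ equal to the set of ancestors of $X$ in the partial DAG. No later step adds an edge out of a processed vertex, and all proper descendants of $y$ are already processed. Hence $y\in A_X$ at this moment exactly when $y\in An_D(X)$ in the completed DAG.

The sets $J_C(y)$ are therefore computed correctly. Elements of $\Omega$ that belong to different tables are joined only through $*$. By Lemma 3.7, the final partition has one part exactly when $D$ realizes $T$.

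Now restore the pruning. Fix a final state reached by a realizing DAG. We claim that in every round, some stored DAG has a continuation that reaches this state with a one-part partition. This holds in round 0.

Suppose it holds in round $j-1$. The first step of the continuation generates a DAG in round $j$, with some state and some partition $\pi$. The remaining steps are legal for every DAG with that state. They lead each such DAG to the same final state, and they perform the same merges. Let $\pi'$ be the partition generated by those merges. Since $\pi$ connects with $\pi'$, so does one of the partitions stored for that state. This proves the claim.

Every returned DAG thus realizes $T$, and every final state reached by a realizing DAG occurs in the output. A final state includes the ancestors of $x_1$ and of $x_2$. So the output shows exactly which of $\to,\leftarrow,\leftrightarrow$ occur for a covered pair $x_1,x_2$. Covered pairs are read directly from $T$.

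There are at most $2^{(m+3)n}$ states. Each stores at most $2^{mn+1}$ DAGs, and each DAG has at most $n2^n$ extensions. By Lemma A.2, the total time is $2^{O(mn)}$. □

### B.5 PROOF OF LEMMA 3.11

Besides $R\cup Y$, the DAG $B$ has vertices $g,g^+,g^-$, a vertex $r^\circ$ for each column $r$, and vertices $y^\circ,y^+,y^-$ for each row $y$. Its edges are
$$r^\circ\to r,\qquad g^{\mathrm{sign}(r)}\to r,\qquad r^\circ\to y\quad\text{for }(r,y)\in E,$$
$$y^\circ\to y,\qquad g\to y,\qquad g^+\to y^+\to y,\qquad g^-\to y^-\to y.$$
This gives (i). We have
$$\mathrm{src}(r)=\{r^\circ,g^{\mathrm{sign}(r)}\},\qquad \mathrm{src}(y)=\{y^\circ,g,g^+,g^-\}\cup\{r^\circ:(r,y)\in E\}.$$
So $B$ is a frame. Adding cells as edges changes none of these sets, and hence preserves the marginal table. Put $T_\emptyset=T_\emptyset(B)$, and add one conditioning set for each rectangle $(U,W)$ as follows.

- **Covering.** Let $V\setminus C=U\cup(Y\setminus W)\cup\{g\}$, and let $T_C$ be complete.
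- **Exclusion.** For $\tau\in\{+,-\}$, let $Q^\tau$ consist of $g^\tau$, the columns of $U$ with sign $\tau$, and the vertices $y,y^\tau$ for $y\in Y\setminus W$. Let $V\setminus C=Q^+\cup Q^-$, and let $T_C$ be the union of the cliques on $Q^+$ and $Q^-$.

*Proof of (ii).* Let $F$ be a solution, and apply Lemma 3.5 to $B+F$.

For a covering set, the roots are $g$ and the columns of $U$. Each such column shares a child in $W\subseteq C$ with $g$. So there is one block, and the table is complete.

For an exclusion set, the roots are $g^+$ and $g^-$. A row $y\in W$ has $y^+,y^-\in C$, so its parents outside $C$ are columns of $U$, all of one sign. Every other vertex of $C$ has at most one root as an ancestor. So $g^+$ and $g^-$ are not linked. The vertices $v\notin C$ with $g^\tau\in\rho(v)$ are exactly those of $Q^\tau$. Hence the table is $T_C$.

*Proof of (iii).* Let $D$ realize $T$, and let $F$ be its set of edges from $R$ to $Y$. Lemma B.1(1) gives $F\subseteq E$ and the statement about ancestors.

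Take a covering rectangle and $r\in U$. By Lemma B.1(1), no row or column is a parent of $r$, and neither is $g$. So all parents of $r$ lie in $C$. Since $r$ is d-connected to $g$, Lemma B.1(2) gives it a child in $Y\cap C=W$.

Take an exclusion rectangle. If $y\in W$ had parents in $U$ of both signs, they would be d-connected given $C$. But they are nonadjacent in $T_C$. So $F$ is a solution.

Finally, the two ends of a cell are adjacent in every table that contains both. So every cell is covered. □

### B.6 PROOF OF LEMMA 3.12

**Step 1: Layouts.** Let $\psi$ be a sparse formula. An *occurrence* is a pair $(c,v)$ with $v$ a variable of the clause $c$. A *layout* assigns a row $\mathrm{row}(v)$ to each variable, and a column $\mathrm{col}(c)$ of the same sign to each clause. The cell of an occurrence $(c,v)$ is $(\mathrm{col}(c),\mathrm{row}(v))$, and $E$ is the set of these cells. A layout also specifies rectangles with the following properties.

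- **(L1)** For each covering rectangle $(U,W)$ and $r\in U$, the occurrences with cells in $\{r\}\times W$ are exactly those of one clause. Every clause arises in this way.
- **(L2)** For each exclusion rectangle $(U,W)$ and $y\in W$, the occurrences with cells in $U\times\{y\}$ are exactly those of one variable. Every variable arises in this way.

By (L1), the set $E$ satisfies the covering condition. If $\psi$ has a satisfying assignment, the cells of the occurrences with true literals form a solution.

Conversely, let $F$ be a solution. Make $v$ true exactly when the cell of some positive occurrence of $v$ lies in $F$. By (L1), each clause $c$ has an occurrence $(c,v)$ with its cell in $F$. If $c$ is positive, then $v$ is true. If $c$ is negative, then $v$ is false by (L2). So $\psi$ is satisfied.

It therefore suffices to lay out a formula that is equisatisfiable with $\varphi$.

**Step 2: Routing the formula.** In case (a), let $H=2h$. In case (b), let $H=2h-1$ and $Z=q$. In both cases $N\le q^HZ$. So we can give the nodes of $\varphi$ *positions* in $[q]^H$, with at most $Z$ nodes per position.

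The occurrences are the edges of a bipartite graph on the nodes, of maximum degree at most three. Colour them properly with three colours. Each colour is a matching, so Lemma A.3 routes its occurrences from the position of the clause to the position of the variable.

Replace each occurrence $(c,v)$, with route $p_0,\dots,p_{2H}$, by a chain
$$c=\nu_0,\ \nu_1,\ \dots,\ \nu_{4H},\ \nu_{4H+1}=v.$$
The new nodes with odd index are variables, and $\nu_1$ takes the place of $v$ in $c$. For $1\le i\le2H$, the node $\nu_{2i}$ is a clause on $\nu_{2i-1}$ and $\nu_{2i+1}$. It has the sign of $c$ if $i$ is even, and the opposite sign if $i$ is odd. Place $\nu_t$ at position $p_{\lfloor t/2\rfloor}$. Call the resulting formula $\psi$.

If $\nu_1$ has the value that satisfies $c$, the chain forces alternating values, and $v$ gets the value of $\nu_1$. Conversely, any value of $v$ extends along the chain by alternation. So $\psi$ and $\varphi$ are equisatisfiable.

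Give each new node $\nu_t$ the *layer* $(\text{colour},t,\mathrm{sign}(c))$ and the *kind* $(\text{colour},t\bmod4)$. The original nodes form one further kind and three further layers: variables, positive clauses and negative clauses. There are 13 kinds and $O(h)$ layers. A layer determines the kind of its nodes and, for clauses, their sign. With adjacency meaning occurrence in $\psi$, we have two facts.

- **(K1)** Two distinct nodes with a common neighbour have different kinds.
- **(K2)** Each position holds at most $Z$ nodes of each layer.

**Step 3: The layout for (a).** Write positions as $(a,b)$ with $a,b\in[q]^h$. The *label* of a variable is its kind together with its $a$-part. The label of a clause is its kind together with its $b$-part. The *profile* of a node is its layer together with the set of labels of its neighbours.

Split the variables of each profile into as few groups as possible, with distinct labels in each group. These groups are the rows. Form the columns from the clauses in the same way. The number of groups for a profile is the largest number of its nodes that share a label.

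We count the groups in one layer. Consider a layer of variables $\nu_{2i-1}$. Their neighbours lie at $p_{i-1}$ and $p_i$, so a profile amounts to the ordered pair of $b$-parts of these positions.

- If coordinate $d(i)$ is in the $b$-part, there are at most $Lq$ profiles. A profile and a label determine $(p_{i-1},p_i)$, so at most $Z/q$ nodes share both.
- Otherwise there are at most $L$ profiles. A profile and a label determine the position of the node, so at most $Z$ nodes share both, by (K2).

Either way, the layer needs at most $LZ$ rows. The neighbours of a clause $\nu_{2i}$ also lie at $p_{i-1}$ and $p_i$, so the same count applies to its layer with $a$ and $b$ exchanged.

An original node has all its neighbours at its own position. Its layer has at most $7L$ profiles, the factor 7 counting the nonempty sets of colours. Each needs at most $Z$ groups. In total there are $O(hLZ)$ rows and columns.

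For each clause label $\lambda$, create a covering rectangle $(U,W)$. Here $U$ is the set of columns that contain a clause with label $\lambda$, and $W$ is the set of rows whose profile contains $\lambda$.

To check (L1), let $r\in U$ and let $c$ be its clause with label $\lambda$. Every variable of $c$ lies in a row of $W$. Conversely, let $(c',v')$ be an occurrence with its cell in $\{r\}\times W$. Then $v'$ has a neighbour $c''$ with label $\lambda$. The clause $c'$ has the same kind as $c$, and hence the same kind as $c''$. By (K1), $c'=c''$. So $c'$ has label $\lambda$, and $c'=c$ because labels within a column are distinct.

For each variable label, create an exclusion rectangle in the same way, with the roles of variables and clauses exchanged. The same argument gives (L2). There are at most $26L$ rectangles.

**Step 4: The layout for (b).** Append one more coordinate to each position to obtain an *address* in $[q]^{2h}$. For original nodes, use distinct values among the at most $q$ original nodes at each position. For $\nu_{2i-1}$ and $\nu_{2i}$, use the sum modulo $q$ of coordinate $d(i)$ of $p_{i-1}$ and coordinate $d(i)$ of $p_i$.

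Within a layer of new nodes, the address determines $(p_{i-1},p_i)$. This pair belongs to at most $Z/q=1$ token of that colour. So the nodes of any layer have distinct addresses. Moreover, the addresses of adjacent nodes agree outside one coordinate, and their layers determine which coordinate this is.

Write addresses as $(a,b)$ with $a,b\in[q]^h$. Let $\mathrm{row}(v)$ be the layer of $v$ together with its $b$-part. Let $\mathrm{col}(c)$ be the layer of $c$ together with its $a$-part. There are $O(hL)$ rows and columns.

Different occurrences have different cells. Indeed, the cell of $(c,v)$ gives both layers, and hence the coordinate in which the two addresses may differ. If that coordinate is in the $a$-part, then $c$ and $v$ have the same $b$-part, and the cell gives the whole address of $c$. Otherwise it gives the whole address of $v$. This identifies one end of the occurrence, and (K1) identifies the other.

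For each set $W$ of the form $\{\mathrm{row}(v):v\text{ occurs in }c\}$, create a covering rectangle $(U,W)$. Here $U$ consists of the columns of all clauses that give this same $W$. If $c$ is such a clause, every pair in $\{\mathrm{col}(c)\}\times W$ is the cell of an occurrence of $c$. Since cells identify occurrences, (L1) holds. Exclusion rectangles are defined symmetrically and satisfy (L2).

To count the sets $W$, fix the layer and the $b$-part of a clause. There are $O(1)$ choices for the layers of its at most three neighbours, and then at most $q$ choices for the $b$-part of each. So there are $O(hLq^3)$ covering rectangles. The same bound holds for exclusion rectangles.

Every step takes time polynomial in $L$ and $Z$. □

### B.7 PROOF OF THEOREM 3.9

**From boards to the three problems.** Take a board from Lemma 3.12. By Lemma 3.11, its tables are realizable exactly when $\varphi$ is satisfiable. For Arrowhead and Tail, first enlarge the board:

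- Add rows $w,u$ and a positive column $z$.
- Add the cells $(z,w)$, $(z,u)$, and $(r,w)$ for every negative column $r$.
- Add $w$ to the row set of every old covering rectangle.
- Add the covering rectangle $(\{z\},\{w,u\})$ and the exclusion rectangle $(R\cup\{z\},\{w\})$.

Let $F_0$ consist of all old cells in positive columns, the cells $(r,w)$ with $r$ negative, and $(z,u)$. This is a solution, because the old cells satisfy the old covering conditions. Apply Lemma 3.11 to the enlarged board, and take $B+F_0$ as the input DAG.

If the old board has a solution $F$, then $F\cup\{(z,w)\}$ solves the new one. Comparing it with $F_0$ shows that the mark at $z$ is not invariant for either pair $z,w$ or $z,u$.

Conversely, a solution that contains $(z,w)$ contains no other cell in row $w$. Its old cells therefore solve the old board. So if the old board has no solution, every new solution omits $(z,w)$ and contains $(z,u)$. By Lemma 3.11(iii), the two marks at $z$ are then an invariant arrowhead and an invariant tail.

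**Three reductions.** Including Appendix B.2, we now have the following reductions from a sparse formula with $N$ nodes, for each of the three problems. Here $\kappa\ge1$ is an absolute constant and $L=q^h$.

| Reduction | Condition | Vertices, at most | Sets, at most |
|---|---|---|---|
| I | none | $\kappa N$ | $2$ |
| II | $q$ divides $Z$, and $N\le L^2Z$ | $\kappa hLZ$ | $\kappa L$ |
| III | $N\le L^2$ | $\kappa hL$ | $\kappa hLq^3$ |

Any instance can be padded with isolated vertices. These remain isolated in every realizing DAG, because $\emptyset\in\mathcal C$.

**Choosing the parameters.** We claim that there is $\gamma>0$, depending only on $\epsilon$, with the following property. For all large $n$, every formula with $N\le\gamma f(n)$ reduces, in time polynomial in $n$, to an instance with $n$ vertices and at most $m=m(n)$ sets.

Whenever we use II, we take $Z$ to be the largest multiple of $q$ not exceeding $n/(\kappa hL)$. If $\kappa hLq\le n$, this gives
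$$L^2Z\ge\frac{nL}{2\kappa h}.\tag{2}$$

*Case (a).* Let $h=\lceil1/\epsilon\rceil$. If $m<\kappa2^h$, use I. It handles all $N\le n/\kappa$, and $n/\kappa\ge nm/(\kappa^22^h)$.

Otherwise use II with $q=\lfloor(m/\kappa)^{1/h}\rfloor\ge2$. Then $m/(\kappa2^h)\le L\le m/\kappa$. Also $Lq\le m^{1+\epsilon}\le n^{1-\epsilon^2}$, so (2) applies for large $n$. It gives $L^2Z\ge nm/(2^{h+1}\kappa^2h)$.

*Case (b).* Use III with $h=\lceil3/\epsilon\rceil$ and $q=\lfloor(n/(\kappa h))^{1/h}\rfloor$, which is at least 2 for large $n$. There are at most $n$ vertices and at most $nq^3\le n^{1+\epsilon}\le m$ sets. Moreover, $L^2\ge n^2/(\kappa h2^h)^2$.

*Case (c).* If $m<2\kappa$, use I, noting that $n/\kappa\ge f(n)/(2\kappa^2)$. Otherwise use II with $q=2$, and let $L$ be the largest power of two not exceeding
$$\min\left(\frac m\kappa,\ \frac{n}{2\kappa\log n}\right).$$
For large $n$, we have $1\le h\le\log n$ and $L\ge\min(m,n)/(4\kappa\log n)$. Also $\kappa hLq\le n$, so (2) gives $L^2Z\ge f(n)/(8\kappa^2)$. This proves the claim.

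**The contradiction.** Given a formula with $N$ nodes, take the least sufficiently large $n$ with $\gamma f(n)\ge N$. Since $f(n)\ge n/\log^2n$, this $n$ is polynomial in $N$. In all three cases $f(n+1)\le4f(n)$, so $f(n)\le4N/\gamma$ for large $N$.

An algorithm with running time $O(2^{\delta f(n)})$ would therefore decide the formula in time $O(2^{4\delta N/\gamma})+N^{O(1)}$. For $\delta=\gamma s'/4$, this contradicts Lemma A.1. □
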